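# A sharp threshold for the determinant of the empirical graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n$ independent uniform points from a closed $d$-dimensional manifold $\mathcal M\subseteq\mathbb R^p$, and form the graph Laplacian with Gaussian or heat kernel weights at time $t$. We ask when the product of all its non-zero eigenvalues, computed from a single sample, recovers the zeta-regularized determinant of the Laplace-Beltrami operator. For the random walk normalization and $2\le d\le 16$, this happens, after subtraction of local terms, if and only if $nt^{3d/4}\to\infty$. At and below this threshold the fluctuations are Gaussian. From dimension $17$ on, curvature can move the threshold. The determinant of the unnormalized Laplacian never concentrates. The proofs rest on an exact factorization of the empirical determinant through the heat semigroup.

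## 1 Introduction

### 1.1 Motivation

Laplacian Eigenmaps [3] and Diffusion Maps [8] use the lowest eigenpairs of a graph Laplacian built from data. For these eigenpairs there are convergence rates [6, 24], higher-order perturbation expansions [2, 23] and central limit theorems [16].

Wahl [24] compares the graph Laplacian with $(I-e^{-tH})/t$, where $H$ is the Laplace-Beltrami operator, and treats $e^{-tH}$ as a trace-class covariance operator. This suggests a question about the whole spectrum. Unlike $H$, the operator $I-e^{-tH}$ has an ordinary Fredholm determinant on the complement of the constants. As $t\to0$, the constant term of its logarithm is $\log\det_\zeta H$, where $\det_\zeta H$ is the determinant of Ray and Singer [20]. *For which bandwidths does the determinant of one point cloud reveal $\det_\zeta H$?* About $t^{-d/2}$ eigenvalues each contribute an amount of order one to the logarithm, and their sum is needed with error $o(1)$.

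Zeta determinants are known to arise from deterministic lattices on flat tori [7, 9], planar domains [15] and flat surfaces with conical points [10, 12]. See also [22] for discrete Laplace-Beltrami operators, and [1] for a continuum counterpart based on Brownian loops. Izyurov and Khristoforov [12] point out the obstacle on curved spaces: if the graph looks different in different places, the volume term fluctuates and is hard to control precisely enough. Limit laws are known for spanning tree counts of Erdős-Rényi graphs [14] and for linear eigenvalue statistics of random geometric graphs [11], but these do not involve a continuum determinant. In this paper we determine the fluctuations for kernel graphs on curved manifolds, and find exactly when they are small enough to leave $\det_\zeta H$ visible.

### 1.2 Heat semigroup and zeta determinant

Let $\mathcal M\subseteq\mathbb R^p$ be a smooth, closed, connected submanifold of dimension $d\ge2$ and volume $1$. We may assume $p\ge 2d$. Let $0=\mu_1<\mu_2\le\dots$ be the eigenvalues of $H=-\Delta$, and let $k_t$ be the kernel of $e^{-tH}$. The function $\zeta_H(s)=\sum_{j\ge2}\mu_j^{-s}$ continues meromorphically, and
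$$\log{\det}_\zeta H=-\zeta_H'(0).$$
We write $\zeta$ for the Riemann zeta function, $S$ for the scalar curvature, $\mathrm{II}$ for the second fundamental form, and $\mathbf m=\operatorname{tr}\mathrm{II}$.

Near $x$, the manifold is a graph $\psi_x(u)=x+(u,\phi_x(u))$ over its tangent space. Give $\partial^\alpha\phi_x(0)$, $|\alpha|\ge2$, the weight $|\alpha|-1$. A *local invariant of weight $j$* is an $O(d)\times O(p-d)$-invariant polynomial in these derivatives that is homogeneous of weight $j$, with coefficients independent of $\mathcal M$. Invariants of weight $0$ are constants. Those of odd weight vanish, as one sees by applying $-I$. By Weyl's theorem on orthogonal invariants, those of weight $2$ are spanned by $S$ and $|\mathbf m|^2$.

### 1.3 Graph Laplacians and their determinants

Let $w_t(x,y)=(4\pi t)^{-d/2}e^{-\|x-y\|^2/4t}$ be the Gaussian kernel, and let $\kappa_t$ be either $w_t$ or $k_t$. Given $X_1,\dots,X_n\in\mathcal M$, let $A_{\kappa_t}$ be the matrix with entries $\kappa_t(X_i,X_j)/n$, and let $D_{\kappa_t}$ be the diagonal matrix of its row sums $D_1,\dots,D_n$. Put
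$$\mathscr L_{\kappa_t}=\frac{D_{\kappa_t}-A_{\kappa_t}}t,\qquad F_n=F_n(t)=\log{\det}'\big(I_n-D_{\kappa_t}^{-1}A_{\kappa_t}\big),$$
where $\det'$ is the product of the non-zero eigenvalues. If $\tau$ is the total weight of the spanning trees of $A_{\kappa_t}$, the matrix-tree theorem gives
$${\det}'(t\mathscr L_{\kappa_t})=n\tau,\qquad e^{F_n}=\tau\,\frac{\sum_iD_i}{\prod_iD_i}.\tag{1.1}$$

### 1.4 Three main consequences

**Assumption 1.** The points $X,X_1,\dots,X_n$ are independent and uniform on $\mathcal M$. For some $\varepsilon>0$ and all large $n$, the bandwidth $t=t_n$ satisfies $n^{-2/d+\varepsilon}\le t\le n^{-\varepsilon}$.

Write $N=nt^{d/2}$ for the effective number of neighbours. Theorem 1 in Section 3.4 expands $F_n$ in every dimension. Its local part is
$$\Lambda_n=\zeta_H(0)\log t+\sum_{0\le j<d/2}\ \sum_{l=0}^{l_0}\frac{t^{j-d/2}}{N^l}\int_{\mathcal M}a_{jl}+\int_{\mathcal M}a_*.\tag{1.2}$$
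Here $l_0=l_0(d,\varepsilon)$, and $a_{jl}$ and $a_*$ are local invariants of weights $2j$ and $d$. We have $a_*=0$ if $d$ is odd or $\kappa_t=k_t$. The fluctuations are expressed through $\beta(\xi)=(e^{|\xi|^2}-1)^{-1}$ and
$$J(\xi,\theta)=\beta(\xi)\beta(\theta)+\beta(\xi)\beta(\xi+\theta)-\beta(\theta)\beta(\xi+\theta),$$
$$q(\xi)=\frac{(1-e^{-|\xi|^2})^2}{2(2\pi)^d}\int_{\mathbb R^d}J(\xi,\theta)\,d\theta,\qquad \sigma_d^2=\frac2{(2\pi)^d}\int_{\mathbb R^d}q(\xi)^2\,d\xi\in(0,\infty).$$

**Corollary 1.** *Grant Assumption 1.*

*(a) Let $d\le16$. If $nt^{3d/4}\to\infty$, then $F_n-\Lambda_n\to\log\det_\zeta H$ in $L^2$. Otherwise, there is no deterministic sequence $c_n$ with $F_n-c_n\to0$ in probability.*

*(b) If $d\le15$ and $nt^{3d/4}$ is bounded, then*
$$nt^{3d/4}\big(F_n-\Lambda_n-\log{\det}_\zeta H\big)\Rightarrow\mathcal N(0,\sigma_d^2).$$

*(c) If $d\ge17$, $\kappa_t=k_t$ and $S$ is not constant, then the dichotomy in (a) holds with $nt^{d-4}$ in place of $nt^{3d/4}$.*

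The next result concerns the Gaussian kernel, which can be computed from the data. On surfaces it adds a multiple of the Willmore energy $\mathcal W=\frac14\int_{\mathcal M}|\mathbf m|^2$ to the constant term.

**Corollary 2.** *Grant Assumption 1, let $\kappa_t=w_t$, and suppose that $nt^{3d/4}\to\infty$.*

*(a) If $d=2$ and $\chi$ is the Euler characteristic, then, in $L^2$,*
$$\begin{aligned}F_n={}&-\frac{\pi}{24t}+\frac{1}{4\pi^2nt^2}\int_{\mathbb R^2}q+\Big(\frac\chi6-1\Big)\log t+\log{\det}_\zeta H\\&+\frac{2\zeta(2)-\zeta(3)}{4\pi}\,\mathcal W-\frac{3\zeta(2)-\zeta(3)}6\,\chi+o(1).\end{aligned}$$

*(b) If $d\le15$ is odd, there are finitely many numbers $c_i$, depending only on $d$ and $\varepsilon$, such that*
$$\sum_ic_i\big(F_n(2^it)+\log(2^it)\big)\to\log{\det}_\zeta H\quad\text{in }L^2.$$

Normalizing by the degrees is essential, although the sampling is uniform.

**Corollary 3.** *Grant Assumption 1. The standardization of $\log\det'\mathscr L_{\kappa_t}$ converges in law to $\mathcal N(0,1)$, and*
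$$\liminf_{n\to\infty}\,(4\pi t)^{d/2}\operatorname{Var}\log{\det}'\mathscr L_{\kappa_t}\ge2\big(2^{-d/2}-3^{-d/2}+4^{-d/2-1}\big).$$
*For $\kappa_t=k_t$ the limit exists and equality holds. Moreover, for all $n$, $t$ and $\mathcal M$,*
$$\mathbb E\det(zI_n+t\mathscr L_{k_t})=z(z+1)^{n-1}.\tag{1.3}$$

So the expected characteristic polynomial of the heat graph Laplacian carries no geometric information at all.

In contrast to [24], our results are asymptotic and assume that $\mathcal M$ is connected. For the Gaussian kernel and $d\ge17$, Theorem 1 expresses the threshold through local invariants that we do not evaluate.

### 1.5 Previous and new proof map

Comparing eigenvalues one at a time loses too much. Relative stochastic errors of size $N^{-1/2}$, summed over $t^{-d/2}$ eigenvalues, would require $nt^{3d/2}\to\infty$. The relative approximation error $t\log^2(e/t)$ of [24, Theorem 4] does not sum to $o(1)$ for any $d\ge2$.

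Our route is
$$F_n\ \overset{(1)}{\longrightarrow}\ \log{\det}'(I-e^{-tH})+\log\frac{\det(I+T)}{\det(I+V)}\ \overset{(2)}{\longrightarrow}\ \log{\det}'(I-e^{-tH})+\Phi(\nu_n).$$
Step (1) is a factorization in which $T$ and $V$ have small spectral radius. In $T$, the Green function of $I-e^{-tH}$ enters only through double differences. Step (2) replaces the two determinants by a polynomial $\Phi$ in the empirical measure $\nu_n$. Its mean is local, and its fluctuations are those of a U-statistic of order two. The linear part of this U-statistic nearly vanishes, because the random walk is unchanged when the sampling measure is multiplied by a constant. The quadratic part produces the threshold.

**Further basic notation.** Put $h=\sqrt t$ and $\varrho(x,y)=1+d_{\mathcal M}(x,y)/h$. Integrals without a specified measure are taken against the volume measure $\mathrm{vol}$. Constants $c,C$ do not depend on $n$ or $t$. We write $\tilde O(y)$ for a quantity bounded by $C(\log n)^Cy$. Assumption 1 is in force from now on. In particular $N\ge n^{\varepsilon}$.

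## 2 Diagrams

### 2.1 The kernels at scale $\sqrt t$

Put $r_t=(w_t-k_t)/t$. We use the rescaled variables of the heat calculus [19]. Fix a small $R_0>0$ and a smooth radial cutoff $\vartheta$ that equals $1$ for $|u|\le R_0$ and $0$ for $|u|\ge2R_0$. For $\kappa\in\{k,w,r\}$, $x\in\mathcal M$ and $0<s\le1$, set
$$\hat\kappa(u,z,s)=s^d\,\kappa_{s^2}\big(\psi_x(u),\psi_x(u+sz)\big)\,\vartheta(u)\vartheta(u+sz).$$

**Lemma 1.** *The function $\hat\kappa$ extends smoothly to $s=0$. Each of its derivatives is $O((1+|z|)^{-M})$ for every $M$, uniformly in $x,u,s$. Its Taylor coefficients of order $j$ in $(u,s)$ at $(0,0)$ are $e^{-|z|^2/4}$ times universal polynomials in $z$ and the derivatives of $\phi_x$ at $0$. They have weight $j$ for $k$ and $w$, and weight $j+2$ for $r$. Moreover,*
$$\begin{gathered}\hat k(0,z,0)=\hat w(0,z,0)=(4\pi)^{-d/2}e^{-|z|^2/4},\\ \hat r(0,z,0)=\hat k(0,z,0)\Big(\frac{|\mathrm{II}(z,z)|^2}{48}-\frac{\operatorname{Ric}(z,z)}{12}-\frac S6\Big).\end{gathered}\tag{2.1}$$
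*For all $i,j,M$ and $t\le1$,*
$$h^{i+j}|\nabla_x^i\nabla_y^j\kappa_t(x,y)|\le Ch^{-d}\varrho(x,y)^{-M}.\tag{2.2}$$

*Proof.* By [4, Theorem 2.30], there are smooth functions $e_i$ with the following property. Cut off $(4\pi t)^{-d/2}e^{-d_{\mathcal M}^2/4t}\sum_{i\le i_0}t^ie_i$ near the diagonal. If $i_0$ is large, the result differs from $k_t$ by $O(t^M)$, together with $M$ derivatives in $(t,x,y)$. Since $|z|\le4R_0/s$ on the support of $\hat k$, this remainder has any required smoothness, decay in $z$ and order of vanishing at $s=0$.

The intrinsic and extrinsic squared distances between $\psi_x(u)$ and $\psi_x(u+sz)$ are both $s^2$ times a uniformly positive quadratic form in $z$, with coefficients smooth in $(u,u+sz)$. This gives smoothness and decay for $k$ and $w$. The Taylor coefficients of these forms and of the $e_i$ are universal polynomials in the derivatives of $\phi_x$. Their weights follow by dilating $\mathcal M$.

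For $y=\exp_xv$, we have the standard expansions
$$\|x-y\|^2=|v|^2-\tfrac1{12}|\mathrm{II}(v,v)|^2+O(|v|^5),\qquad e_0(x,y)=1+\tfrac1{12}\operatorname{Ric}(v,v)+O(|v|^3),$$
and $e_1(x,x)=S(x)/6$. Hence $\hat w-\hat k$ vanishes to second order at $s=0$. Taylor's formula now gives the claims for $\hat r$, including (2.1). Away from the diagonal, all three kernels and their derivatives are $O(t^M)$, so (2.2) follows. ∎

Define the Green function
$$G(x,y)=\sum_{a\ge1}\big(k_{at}(x,y)-1\big).$$
Let $a_0=\lfloor1/t\rfloor$. Put $G_a=k_{at}-1$ for $a\le a_0$, and split the rest of the series into $a_0$ equal parts $G_{a_0+1},\dots,G_{2a_0}$. Then
$$h^2|\nabla_x\nabla_yG_a|\le Ch^{-d}a^{-1}\omega_a,\qquad \omega_a(x,y)=a^{-d/2}\Big(1+\frac{d_{\mathcal M}(x,y)}{h\sqrt a}\Big)^{-2d-1}.\tag{2.3}$$
For $a\le a_0$ this is (2.2) at time $at$. For $a>a_0$ it follows from $|\nabla_x\nabla_yk_s|\le Ce^{-\mu_2s}$, valid for $s\ge1$. Summing over $a$ gives
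$$h^2|\nabla_x\nabla_yG|\le Ch^{-d}\varrho^{-d}.\tag{2.4}$$

### 2.2 Size and expansion of a diagram

A *diagram* has vertices $1,\dots,v$ and two kinds of connections, with loops and repetitions allowed.

- An *edge* $(i,j)$ carries one of the factors $k_t(x_i,x_j)$, $w_t(x_i,x_j)$, $r_t(x_i,x_j)$.
- A *link* $(i,i';j,j')$ is regarded as joining $i$ to $j$. It carries the factor
$$\Gamma(x_i,x_{i'};x_j,x_{j'})=G(x_i,x_j)-G(x_i,x_{j'})-G(x_{i'},x_j)+G(x_{i'},x_{j'}).$$

Links are analogues of the transfer currents of [5]. We impose two conditions.

**(D1)** For each link, paths of edges join $i$ to $i'$ and $j$ to $j'$.

**(D2)** The diagram is connected, and stays connected when any one link is deleted.

Both conditions survive identifying vertices, and gluing two diagrams along vertices. We identify a diagram with the product $f(x_1,\dots,x_v)$ of its factors. Its *excess* is the number of connections minus $v$.

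**Lemma 2.** *Let $f$ be a diagram of excess $l$ with $i$ edges of type $r_t$.*

*(a) If $b\ge1$ variables are fixed and $|f|$ is integrated over the others, the result is $\tilde O(h^{-d(l+b)})$, uniformly in the fixed variables.*

*(b) There are local invariants $b_j$ of weight $2j+2i$ such that, uniformly in $x$,*
$$h^{dl}\int f(x,x_2,\dots,x_v)\,dx_2\cdots dx_v=\sum_{0\le j<d/2}t^{j-d/2}b_j(x)+\tilde O(1).$$
*The coefficient $b_0$ is the corresponding integral over $(\mathbb R^d)^{v-1}$, with edges given by (2.1) and links formed from the Euclidean heat kernels at times $a\in\mathbb N$.*

*Proof.* Insert $G=\sum_aG_a$ into each link. This gives $f=\sum_{\mathbf a}f_{\mathbf a}$, with one index $a_e$ for each link $e$. Put $a_e=1$ for edges, and let
$$A=\max_ea_e,\qquad\gamma(\mathbf a)=\prod_ea_e^{-1}.$$
Then $\sum_{\mathbf a}\gamma(\mathbf a)=\tilde O(1)$.

Integrating (2.3) along two minimizing geodesics bounds the double difference of $G_a$ at $(y,y';z,z')$ by
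$$Ch^{-d}a^{-1}\omega_a(y,z)\,\varrho(y,y')^{2d+2}\varrho(z,z')^{2d+2}.$$
By (D1) and (2.2), the last two factors can be absorbed into the edges. Thus
$$|f_{\mathbf a}|\le Ch^{-d(v+l)}\gamma(\mathbf a)\prod_e\omega_{a_e},\tag{2.5}$$
where each $\omega_{a_e}$ is evaluated at the ends of $e$. We have $\omega_a\le1$ and $\int\omega_a(x,y)\,dy\le Ch^d$. Integrating along a spanning forest rooted at the fixed vertices proves (a).

For (b), let $R=\max_md_{\mathcal M}(x,x_m)/h$. We claim that
$$h^{-d(v-1)}\int(\sqrt A+R)^j\prod_e\omega_{a_e}\,dx_2\cdots dx_v\le CA^{(j-d)/2},\qquad0\le j\le d.\tag{2.6}$$
If there are links, take one with index $A$ and bound its factor by $A^{-d/2}$. By (D2), some spanning tree avoids this link. Along that tree, $\sqrt A+R\le C\sqrt A\prod_e(1+d_e/(h\sqrt{a_e}))$, where $d_e$ is the distance between the ends of $e$. Each tree factor therefore keeps a decay exponent of at least $d+1$, and (2.6) follows. The same bound holds on $\mathbb R^d$.

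Let $I_{\mathbf a}=h^{d(l+1)}\int f_{\mathbf a}\,dx_2\cdots dx_v$. If $A>a_0$, then (2.5) and (2.6) give $|I_{\mathbf a}|\le C\gamma(\mathbf a)h^d$.

For $A\le a_0$ we pass to coordinates $x_m=\psi_x(hu_m)$, with $u_1=0$. For any positive integers $\mathbf a$ and $0\le s\le A^{-1/2}$, let $\hat I_{\mathbf a}(s)$ be the integral over $u_2,\dots,u_v$ of the product of the following factors:

- $\hat\kappa(su,u'-u,s)$ for an edge with ends $u,u'$;
- the double difference of $a^{-d/2}\hat k\big(su,(u'-u)/\sqrt a,s\sqrt a\big)$ for a link with index $a$;
- $\vartheta$ times the volume density of the chart, evaluated at $su_m$, for each vertex.

The integrands of $I_{\mathbf a}$ and $\hat I_{\mathbf a}(h)$ agree when all $|u_m|\le R_0/h$. Both obey the rescaled form of (2.5). By (2.6) with $j=d$, the two integrals differ by $O(\gamma(\mathbf a)h^d)$.

By Lemma 1, each derivative in $s$ costs a factor $C(\sqrt A+\max_m|u_m|)$. Each derivative of a link kernel in $u$ or $u'$ still gains $a^{-1/2}$, because $s\le a^{-1/2}$. The proofs of (2.5) and (2.6) therefore give
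$$|\partial_s^j\hat I_{\mathbf a}(s)|\le C\gamma(\mathbf a)A^{(j-d)/2},\qquad0\le j\le d.$$
With $c_j(\mathbf a)=\partial_s^j\hat I_{\mathbf a}(0)/j!$, Taylor's formula yields
$$I_{\mathbf a}=\sum_{j<d}h^jc_j(\mathbf a)+O(\gamma(\mathbf a)h^d),\qquad A\le a_0.$$
By Lemma 1, $c_j(\mathbf a)$ is a local invariant of weight $j+2i$ that does not depend on $t$. It vanishes for odd $j$. For $j<d$, the sum of $|c_j(\mathbf a)|$ over all $\mathbf a$ with $A>a_0$ is $\tilde O(h^{d-j})$. Summing over $\mathbf a$ proves (b), with $b_j=\sum_{\mathbf a}c_{2j}(\mathbf a)$. ∎

### 2.3 Diagrams under the empirical measure

Take a diagram of excess $0$ without $r_t$-edges. Integrate some of its variables against a measure $\nu$ and the others against $\mathrm{vol}$. A *polynomial* $\Phi(\nu)$ is a constant plus a finite linear combination of such integrals, with coefficients independent of $n$ and $t$. Define $\ell$ and the symmetric kernel $Q$ by
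$$\Phi(\mathrm{vol}+\eta)=\Phi(\mathrm{vol})+\int\ell\,d\eta+\iint Q\,d\eta\,d\eta+\text{terms of higher degree in }\eta.$$
Let $\nu_n=n^{-1}\sum_i\delta_{X_i}$.

**Lemma 3.** *Let $\Phi$ be a polynomial.*

*(a) The limits $b=\lim h^{2d}\int Q(x,x)\,dx$ and $\sigma^2=\lim2h^{3d}\iint Q^2$ exist. They depend neither on $\mathcal M$ nor on which edges carry $w_t$ and which carry $k_t$.*

*(b) There are finitely many local invariants $a_{jl}$ of weight $2j$, with $a_{01}=b$, such that*
$$\mathbb E\Phi(\nu_n)=\Phi(\mathrm{vol})+\sum_{l\ge1}\sum_{0\le j<d/2}\frac{t^{j-d/2}}{N^l}\int a_{jl}+o(1).$$

*(c) Suppose that $\sigma>0$, and put $\tilde s_n^2=\sigma^2n^{-2}h^{-3d}+n^{-1}\operatorname{Var}\ell(X)$. Then $(\Phi(\nu_n)-\mathbb E\Phi(\nu_n))/\tilde s_n$ converges in law to $\mathcal N(0,1)$, and its variance tends to $1$.*

*Proof.* The two integrals in (a) are combinations of integrals of diagrams. These arise by identifying two vertices, and by gluing two diagrams along two vertices. Their excesses are $1$ and $2$, so (a) follows from Lemma 2(b).

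Expand an integral against $\nu_n^{\otimes m}$ according to which sample indices coincide. A partition into $m-l$ blocks identifies vertices and produces a diagram $f$ of excess $l$. It contributes
$$n^{-l}\big(1+O(1/n)\big)U_n(f).$$
Here the prefactor is deterministic, and $U_n(f)$ is the average over distinct sample indices, with the volume variables integrated out.

Take expectations and apply Lemma 2(b). The terms $O(1/n)$, and the remainders for $l\ge1$, contribute $\tilde O(1/N)$. The remaining terms with $l=1$ add up to $n^{-1}\int Q(x,x)\,dx$. This proves (b).

By Lemma 2(a), a marginal of $f$ in $j\ge1$ variables has supremum $\tilde O(h^{-d(l+j)})$ and $L^1$ norm $\tilde O(h^{-d(l+1)})$. The Hoeffding component of order $j$ of $n^{-l}U_n(f)$ therefore has variance
$$\tilde O\big(n^{-2l-j}h^{-d(2l+j+1)}\big)=\tilde O\big(h^{-d}N^{-2l-j}\big).$$
We have $\tilde s_n^2\ge\sigma^2h^{-d}N^{-2}$. So all components are negligible except those with $l=0$ and $j\le2$. For these, the factor $1+O(1/n)$ can be dropped at a cost of $\tilde O(h^{-d}N^{-3})$ in variance. What remains is $U_n(g)$, where
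$$g(x,y)=\bar Q(x,y)+\tfrac12\big(\bar\ell(x)+\bar\ell(y)\big)$$
and bars denote centring in each variable.

Since $\|Q-\bar Q\|_\infty=\tilde O(h^{-d})$, part (a) gives $\operatorname{Var}U_n(g)\sim\tilde s_n^2$. Finally,
$$\|g\|_\infty=\tilde O(h^{-2d})=o(n^2\tilde s_n),\qquad\sup_x\mathbb E|g(x,X)|=\tilde O(h^{-d})=o(n\tilde s_n).$$
Lemma 10 in the appendix now proves (c). ∎

## 3 Analysis of the determinant

### 3.1 Factorization through the heat semigroup

For a non-zero finite measure $\nu$ on $\mathcal M$, put
$$D(x)=\int\kappa_t(x,y)\,\nu(dy),\qquad\tilde\nu=D\nu,\qquad Pf(x)=\frac1{D(x)}\int\kappa_t(x,y)f(y)\,\nu(dy).$$
Write $K=e^{-tH}$ and $\Pi f=\int f$. The operator with kernel $G$ satisfies $I+G=(I-K+\Pi)^{-1}$. Define
$$\begin{aligned}Vf(x)&=\int k_t(x,y)f(y)\,(\tilde\nu-\mathrm{vol})(dy),\\ Bf(x)&=\int G(x,y)(f-Pf)(y)\,\tilde\nu(dy)\\&=\frac12\iint\kappa_t(y,z)\big(G(x,y)-G(x,z)\big)\big(f(y)-f(z)\big)\,\nu(dy)\nu(dz),\\ T&=B-(I-\Pi)P.\end{aligned}$$
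All these operators map $C(\mathcal M)$ continuously into $C^\infty(\mathcal M)$. We regard them as trace-class operators on the Sobolev space $W^d(\mathcal M)\subseteq C(\mathcal M)$.

The operator $P$ factors through $L^2(\tilde\nu)$, where it is a self-adjoint Markov operator with positive kernel. Its eigenvalue $1$ is therefore simple, and we can set
$$F(\nu)=\log{\det}'(I-P),\qquad F_*=\log{\det}'(I-K).$$
Then $F(\nu_n)=F_n$, and $F(c\nu)=F(\nu)$ for all $c>0$.

**Lemma 4.** *If $I+V$ is invertible, then*
$${\det}'(I-P)=\tilde\nu(\mathcal M)\,{\det}'(I-K)\,\frac{\det(I+T)}{\det(I+V)}.$$

*Proof.* We have $(I+V)f=(I-K)f+K(f\tilde\nu)$. Also $(I+G)(I-K)=I-\Pi$, $(I+G)K=G+\Pi$ and $\int(f-Pf)\,d\tilde\nu=0$. Hence
$$(I+G)\big[(I+V)(I-P)+\Pi\big]=(I-\Pi)(I-P)+B+\Pi=I+T.$$
Let $u=(I+V)^{-1}1$. The bracket equals $(I+V)(I-P+u\Pi)$, and $\int u\,d\tilde\nu=\int(I+V)u=1$. For $0<z<1$, the rank-one formula gives
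$$\det(I-zP+u\Pi)=\det(I-zP)\Big(1+\int(I-zP)^{-1}u\Big).$$
The spectral projection of $P$ at $1$ is $f\mapsto\int f\,d\tilde\nu/\tilde\nu(\mathcal M)$. As $z\uparrow1$, the right-hand side therefore tends to $\det'(I-P)/\tilde\nu(\mathcal M)$. It remains to use $\det(I+G)=1/\det'(I-K)$. ∎

### 3.2 Reduction to a polynomial

Put $\delta=n^{-\varepsilon/(2d+4)}$, so that $t\le\delta$. Partition $\mathcal M$ into the Voronoi cells of a maximal $\delta h$-separated set. Each cell has diameter at most $2\delta h$ and volume at least $c(\delta h)^d$. Call $\nu$ *regular* if $|\nu(U)-\mathrm{vol}(U)|\le\delta\,\mathrm{vol}(U)$ for every cell $U$. Since $N\delta^{d+2}\ge n^{\varepsilon/2}$, Bernstein's inequality gives
$$\mathbb P(\nu_n\text{ is not regular})\le C\exp(-cn^{\varepsilon/2}).\tag{3.1}$$

**Lemma 5.** *For regular $\nu$ and large $n$, we have $\|D-1\|_\infty\le C\delta$, and $V$ and $T$ have spectral radius $\tilde O(\delta)$.*

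*Proof.* Let $\varphi$ be a function on $\mathcal M^b$, $b\in\{1,2\}$. Suppose that $|\varphi|+h|\nabla\varphi|\le\omega$, where $\omega$ changes by a bounded factor over distances of order $h$. Comparing the integrals cell by cell gives
$$\Big|\int\varphi\,d\nu^{\otimes b}-\int\varphi\Big|\le C\delta\int\omega.\tag{3.2}$$
In the applications below, replacing $w_t$ by $k_t$ causes an error with the same bound. Indeed, the difference is $tr_t$, the kernel $r_t$ satisfies (2.2), and $t\le\delta$.

Write $[f]=h\|\nabla f\|_\infty$ and $\|f\|=\|f\|_\infty+[f]$. From (2.2) and (3.2) we get $\|D-1\|\le C\delta$, and then $\|Vf\|\le C\delta\|f\|$. This proves the claims on $D$ and $V$.

When $\nu=\mathrm{vol}$ and $\kappa_t=k_t$, the operator $B$ equals $B_0=G(I-K)=K-\Pi$. Thus
$$T=(B-B_0)-(I-\Pi)(P-K).$$
To estimate the gradient of $(P-K)f$ at $x$, subtract the constant $f(x)$ from $f$. Then $|f(y)|\le[f]\varrho(x,y)$, and (3.2) together with $\|D-1\|\le C\delta$ gives $[(P-K)f]\le C\delta[f]$.

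Next apply $h\nabla_x$ to the double integral defining $Bf(x)$. By (2.2) and (2.4), the integrand satisfies the hypothesis of (3.2) with
$$\omega(y,z)=C[f]\,h^{-2d}\varrho(x,y)^{-d}\varrho(y,z)^{-d-1}.$$
The integral of $\omega$ is at most $C[f]\log(e/t)$. Altogether, $[Tf]\le\tilde O(\delta)[f]$.

An eigenfunction of $T$ with non-zero eigenvalue is smooth. It is not constant, because $T1=0$. The bound on the spectral radius follows. ∎

**Lemma 6.** *There is a polynomial $\Phi_\kappa$, with edges $\kappa_t$ and $k_t$ and with diagrams and coefficients depending only on $d$ and $\varepsilon$, that has the following properties.*

*(a) $F(\nu)=F_*+\Phi_\kappa(\nu)+O(\delta)$, uniformly over regular $\nu$.*

*(b) For fixed $t$, smooth $\eta$, $\kappa_t=k_t$ and $\nu=(1+s\eta)\mathrm{vol}$,*
$$\Phi_k(\nu)=F(\nu)-F_*-\log\tilde\nu(\mathcal M)+O(s^3).$$

*(c) $\Phi_k(\mathrm{vol})=0$. To first order in $(\kappa_t-k_t,\nu-\mathrm{vol})$, the polynomial agrees with*
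$$1+\frac12\iint\kappa_t(y,z)\Gamma(y,z;y,z)\,d\nu\,d\nu-\int\frac{\kappa_t(x,x)}{D(x)}\,d\nu-\int k_t(x,x)\,d(\tilde\nu-\mathrm{vol}).\tag{3.3}$$

*Proof.* For regular $\nu$, the operators $T$ and $V$ map $W^d$ into $W^{2d+1}$ with norm $O(t^{-C_d})$. The embedding $W^{2d+1}\subseteq W^d$ is trace class. By Weyl's inequality, the absolute values of their eigenvalues therefore sum to $O(t^{-C_d})$. Lidskii's theorem [21] and Lemmas 4 and 5 give, for $m=m(d,\varepsilon)\ge2$ large enough,
$$F(\nu)=F_*+\log\tilde\nu(\mathcal M)+\sum_{j=1}^m\frac{(-1)^{j-1}}j\big(\operatorname{tr}T^j-\operatorname{tr}V^j\big)+O(1/n).\tag{3.4}$$
Here $\log\tilde\nu(\mathcal M)=O(\delta)$.

Since $B\Pi=0$ and $P\Pi=\Pi$, the trace of $T^j$ is a signed sum of $\operatorname{tr}P^j-1$ and of traces $\operatorname{tr}(BP^{j_1}\cdots BP^{j_b})$. The operator $BP^j$ is the integral of the rank-one operators
$$f\mapsto\big(G(\cdot,y)-G(\cdot,z)\big)\big(f(y')-f(z')\big)$$
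against $\frac12\kappa_t(y,z)\,\nu(dy)\nu(dz)P^j(y,dy')P^j(z,dz')$. The edges in this measure form a path containing $y,z,y',z'$. The trace of a product joins such paths into a cycle by the links $\Gamma(y_i',z_i';y_{i+1},z_{i+1})$. The traces of $P^j$ and $V^j$ are integrals over cycles of edges. So, apart from factors $D$ and $1/D$ at the vertices, every term is a diagram of excess $0$.

Replace each $1/D$ by $\sum_{i\le m'}(1-D)^i$. All integrands are bounded by a fixed power of $1/t$, so the error is $O(1/n)$ for $m'=m'(d,\varepsilon)\ge2$ large enough. Each factor $D$ adds one vertex and one pendant edge, which preserves the excess. Let $\Phi_\kappa$ be the polynomial obtained in this way from the sum in (3.4). This proves (a).

The quantities $T$, $V$ and $D-1$ vanish at $(k_t,\mathrm{vol})$. Both truncation errors are therefore of third order there, which gives (b). To first order only $\operatorname{tr}T-\operatorname{tr}V$ contributes, and this equals (3.3). ∎

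### 3.3 The first variation

Let $\ell$ and $Q$ be the linear and quadratic coefficients of $\Phi_\kappa$. Lemma 2 allows $\ell$ to be of order $t^{-d/2}$. The next lemma shows that the first two orders cancel.

**Lemma 7.** *There are local invariants $\ell_j$ of weight $2j$ such that*
$$\ell=\sum_{2\le j<d/2}t^{j-d/2}\ell_j+\tilde O(1).$$
*If $\kappa_t=k_t$ and $d\ge5$, then $\ell_2=-\frac16(4\pi)^{-d/2}\zeta(d/2-1)\,HS$.*

*Proof.* Lemma 2(b) gives such an expansion starting at $j=0$. The measures $(1+s)\mathrm{vol}$ with $|s|\le\delta$ are regular, and $F$ is constant on them. By Lemma 6(a), the polynomial $s\mapsto\Phi_\kappa((1+s)\mathrm{vol})$ varies by $O(\delta)$ on $[-\delta,\delta]$. Its degree is fixed, so its derivative at $0$, which is $\int\ell$, is $O(1)$. Hence $\int\ell_j=0$ for all $j<d/2$ and all $\mathcal M$.

The constant $\ell_0$ therefore vanishes. For $d\ge3$, write $\ell_1=c_1S+c_2|\mathbf m|^2$. Taking for $\mathcal M$ a product of circles gives $c_2=0$. Taking a sphere then gives $c_1=0$.

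Now let $\kappa_t=k_t$, and put $g(x)=G(x,x)$. Differentiating (3.3) in $\nu$ and using $KG=G-K+\Pi$ gives
$$\ell=Kg-g-2.$$
We have $k_s(x,x)=(4\pi s)^{-d/2}(1+sS/6+O(s^2))$ for $s\le1$, and the terms $a>a_0$ contribute $O(1/t)$ to $g$. For $d\ge5$, it follows that
$$g=(4\pi t)^{-d/2}\big(\zeta(d/2)+\tfrac16\zeta(d/2-1)\,tS+o(t)\big)$$
uniformly on $\mathcal M$. For smooth $\eta$, the function $\eta-K\eta=tH\eta+O(t^2)$ has mean zero. Testing $\ell$ against $\eta$ identifies $\ell_2$. ∎

### 3.4 Expansion and fluctuations

**Theorem 1.** *Grant Assumption 1, and let $\kappa_t$ be $w_t$ or $k_t$. There is a sequence $\Lambda_n$ of the form (1.2), with invariants independent of $\mathcal M$ and of the sequence $(t_n)$ for given $\varepsilon$, such that*
$$F_n=\Lambda_n+\log{\det}_\zeta H+s_nZ_n+R_n,$$
*where $\mathbb EZ_n=0$, $\mathbb EZ_n^2\to1$, $Z_n\Rightarrow\mathcal N(0,1)$, $\mathbb ER_n^2\to0$, and*
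$$s_n^2=\frac{\sigma_d^2}{n^2t^{3d/2}}+\frac1n\operatorname{Var}\Big(\sum_{2\le j<d/2}t^{j-d/2}\ell_j(X)\Big).\tag{3.5}$$
*Moreover, $a_{00}=-(4\pi)^{-d/2}\zeta(d/2+1)$ and $a_{01}=(2\pi)^{-d}\int q$. If $d$ is odd or $\kappa_t=k_t$, then $a_*=0$.*

*Proof.* Both kernels take values in $[e^{-C/t},e^{C/t}]$. For $k_t$, the lower bound follows from the Li-Yau Harnack inequality [17]. By (1.1), we always have $|F_n|\le Cn/t$. We also always have $|\Phi_\kappa(\nu_n)|\le n^C$. Hence (3.1) and Lemma 6(a) give
$$F_n-F_*-\Phi_\kappa(\nu_n)\to0\quad\text{in }L^2.$$
Lemma 8 in the appendix expands $F_*$.

Next we expand $\Phi_\kappa(\mathrm{vol})$, which is zero for the heat kernel. For the Gaussian kernel, substitute $w_t=k_t+tr_t$ in every edge. The terms without $r_t$ add up to $\Phi_k(\mathrm{vol})=0$. By Lemma 2(b), a term with $i\ge1$ factors $r_t$ equals
$$\sum_{0\le j<d/2}t^{i+j-d/2}\int b_j+\tilde O(t^i),$$
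with $b_j$ of weight $2(i+j)$. The summands with $i+j<d/2$ contribute to $a_{i+j,0}$. Those with $i+j=d/2$ form $a_*$. The others tend to zero.

By Lemma 9, the constants in Lemma 3(a) are $b=(2\pi)^{-d}\int q$ and $\sigma^2=\sigma_d^2>0$. Lemma 3(b) supplies the terms of $\Lambda_n$ with $l\ge1$. By Lemma 3(c), the variable $Z_n=(\Phi_\kappa(\nu_n)-\mathbb E\Phi_\kappa(\nu_n))/\tilde s_n$ has the stated properties. Finally, Lemma 7 gives $|\tilde s_n-s_n|=\tilde O(n^{-1/2})$, so $(\tilde s_n-s_n)Z_n$ can be included in $R_n$. ∎

## 4 Additional proofs

### 4.1 Proof of Corollary 1

If $s_n\to0$, Theorem 1 gives convergence in $L^2$. If $s_n\ge c>0$ along a subsequence, then $(F_n-\Lambda_n-\log\det_\zeta H)/s_n$ is asymptotically standard normal along it. This excludes $F_n-c_n\to0$ in probability for any deterministic $c_n$.

The second term of (3.5) is $O(1/(nt^{d-4}))$. For $d\le16$ we have $d-4\le3d/4$. So $s_n\to0$ exactly when $nt^{3d/4}\to\infty$, which proves (a).

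The ratio of the second term of (3.5) to the first is $O(nt^{3d/4}\,t^{4-d/4})$. This proves (b).

In (c), $HS$ is non-zero and has mean zero. By Lemma 7, the second term is then of exact order $1/(nt^{d-4})$. Since $d-4>3d/4$, we have $s_n\to0$ exactly when $nt^{d-4}\to\infty$. ∎

### 4.2 Proof of Corollary 2

**Surfaces.** For $d=2$ we have $\zeta_H(0)=\chi/6-1$ and $a_{00}=-\pi/24$. The terms of (1.2) with $l\ge2$ are $O(n^{-2}t^{-3})=o(1)$. It remains to compute $\int a_*=\lim\Phi_w(\mathrm{vol})$.

Only the terms with one factor $r_t$ contribute to this limit. By (3.3), they add up to
$$\frac t2\iint r_t(y,z)\Gamma(y,z;y,z)\,dy\,dz-t\int r_t(x,x)\,dx,$$
because the two variations of $D$ cancel. Lemma 2(b) and (2.1) give
$$\int a_*=\frac1{4\pi}\int_{\mathcal M}\Big[\frac S6+\sum_{a\ge1}\frac1a\int_{\mathbb R^2}\hat r(0,z,0)\big(1-e^{-|z|^2/4a}\big)\,dz\Big].$$

Put $y=a/(a+1)$. Then $\hat k(0,z,0)e^{-|z|^2/4a}$ is $y$ times the density of $\mathcal N(0,2yI_2)$. Under this law, the Gauss equation $S=|\mathbf m|^2-|\mathrm{II}|^2$ gives
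$$\mathbb E|\mathrm{II}(z,z)|^2=4y^2(3|\mathbf m|^2-2S),\qquad\mathbb E\operatorname{Ric}(z,z)=2yS.$$
Therefore
$$\int\hat r(0,z,0)\,e^{-|z|^2/4a}\,dz=y^3\Big(\frac{|\mathbf m|^2}4-\frac S6\Big)-(y^2+y)\frac S6,$$
and the integral without the exponential factor is the value at $y=1$. The sums $\sum_aa^{-1}(1-y^j)$ for $j=1,2,3$ equal $1$, $\zeta(2)$ and $2\zeta(2)-\zeta(3)$. Thus
$$\int a_*=\frac1{4\pi}\int_{\mathcal M}\Big[\big(2\zeta(2)-\zeta(3)\big)\frac{|\mathbf m|^2}4-\big(3\zeta(2)-\zeta(3)\big)\frac S6\Big].$$
The Gauss-Bonnet formula $\int S=4\pi\chi$ gives (a).

**Odd dimensions.** Here $\zeta_H(0)=-1$ and $a_*=0$. Apply Theorem 1 with $\varepsilon/2$, so that it covers each bandwidth $2^it$. For fixed $n$, the function $\Lambda_n+\log t$ is a linear combination of powers $t^{-\alpha}$. The exponents $\alpha=(l+1)d/2-j$ are positive and range over a finite set that depends only on $d$ and $\varepsilon$. Define the $c_i$ by
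$$\sum_ic_ix^i=\prod_\alpha\frac{x-2^{-\alpha}}{1-2^{-\alpha}}.$$
This Richardson extrapolation removes every power $t^{-\alpha}$ and preserves constants. Corollary 1(a) gives (b). ∎

### 4.3 Proof of Corollary 3

By (1.1),
$$\log{\det}'(t\mathscr L_{\kappa_t})=F_n+n\int\log D\,d\nu_n-\log\tilde\nu_n(\mathcal M).$$
The last term tends to zero in $L^2$, and $\operatorname{Var}F_n=o(h^{-d})$ by Theorem 1. By Lemma 5 and (3.1), the middle term equals $N\Psi(\nu_n)+o(1)$ in $L^2$, where
$$\Psi(\nu)=h^{-d}\sum_{j=1}^m\frac{(-1)^{j-1}}j\int(D-1)^j\,d\nu$$
and $m$ is large. Writing $h^{-d}=(4\pi)^{d/2}w_t(x,x)$ as a loop shows that $\Psi$ is a polynomial.

For $\kappa_t=k_t$, the linear coefficient of $\Psi$ is constant, and its quadratic coefficient is $h^{-d}(k_t-k_{2t}/2)$. For both kernels, the constant in Lemma 3(a) is therefore
$$\sigma^2=\lim2h^d\operatorname{tr}\big(K^2-K^3+\tfrac14K^4\big)=2(4\pi)^{-d/2}\big(2^{-d/2}-3^{-d/2}+4^{-d/2-1}\big).$$
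Lemma 3(c) gives the limit law and both statements on the variance.

By the matrix-forest theorem, $\det(zI_n+t\mathscr L_{k_t})$ is a sum over rooted spanning forests. Each root contributes a factor $z$, and each edge a factor $k_t(X_i,X_j)/n$. Integrate out the leaves one at a time, using $\int k_t(x,y)\,dy=1$. This shows that the expectation is unchanged if $k_t$ is replaced by the constant kernel $1$. For that kernel the determinant is $z(z+1)^{n-1}$, which proves (1.3). ∎

## A Appendix

### A.1 The determinant of $I-e^{-tH}$

The following is the classical Mellin transform argument, as used by Meinardus [18]. Write $\operatorname{tr}e^{-tH}\sim\sum_j\alpha_jt^{j-d/2}$. Each $\alpha_j$ is the integral of a local invariant of weight $2j$, and $\alpha_0=(4\pi)^{-d/2}$.

**Lemma 8.** *As $t\to0$,*
$$F_*=-\sum_{0\le j<d/2}\zeta(d/2-j+1)\,\alpha_j\,t^{j-d/2}+\zeta_H(0)\log t+\log{\det}_\zeta H+o(1).$$

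*Proof.* We have $F_*=-\sum_{a\ge1}a^{-1}(\operatorname{tr}e^{-atH}-1)$. With Euler's gamma function, Mellin inversion gives
$$F_*=-\frac1{2\pi i}\int_{\operatorname{Re}s=d}\Gamma(s)\zeta_H(s)\zeta(s+1)\,t^{-s}\,ds.$$
The heat trace expansion can be differentiated term by term. Hence $\Gamma(s)\zeta_H(s)$ decays rapidly in vertical strips, and we may move the contour to $\operatorname{Re}s=-1/4$. At $s=d/2-j>0$, the function $\Gamma\zeta_H$ has residue $\alpha_j$. At $s=0$ we have $\Gamma(s)\zeta(s+1)=s^{-2}+O(1)$, so the integrand has residue $\zeta_H'(0)-\zeta_H(0)\log t$. ∎

### A.2 The second variation on the flat torus

**Lemma 9.** *For $\Phi_\kappa$, the constants of Lemma 3(a) are $b=(2\pi)^{-d}\int q$ and $\sigma^2=\sigma_d^2$. Moreover, $\sigma_d>0$.*

*Proof.* By Lemma 3(a), we may take $\mathcal M=\mathbb R^d/\mathbb Z^d$ and $\kappa_t=k_t$. Then $Q$ is a convolution kernel. Let $\hat Q(\xi)$ be its eigenvalue on $e^{i\xi\cdot x/h}$, for $\xi\in\Xi=2\pi h\mathbb Z^d$.

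Fix $\xi\ne0$. Put $\lambda=e^{-|\xi|^2}$, $\eta=\sqrt2\cos(\xi\cdot x/h)$ and $\nu=(1+s\eta)\mathrm{vol}$. The operator $P$ has the same non-zero eigenvalues as $K(1+u)$, where
$$u=\frac{1+s\eta}{1+s\lambda\eta}-1=s(1-\lambda)\eta-s^2\lambda(1-\lambda)\eta^2+O(s^3).$$
For $0<z<1$, put $\beta_z(\theta)=z/(e^{|\theta|^2}-z)$. Factor out $\det(I-zK)$ and use $\lambda(1-\lambda)=(1-\lambda)^2\beta(\xi)$. The coefficient of $s^2$ in $\log\det(I-zP)$ is then
$$\frac{(1-\lambda)^2}2\sum_{\theta\in\Xi}\Big[\beta(\xi)\big(\beta_z(\theta)+\beta_z(\xi+\theta)\big)-\beta_z(\theta)\beta_z(\xi+\theta)\Big].$$

The function $\det(I-zP)/(1-z)$ is analytic and non-zero near $(z,s)=(1,0)$. Letting $z\uparrow1$ therefore gives the coefficient of $s^2$ in $F(\nu)$. In this limit, the terms $\theta=0$ and $\theta=-\xi$ together contribute $\lambda^2+\lambda$. Since $\tilde\nu(\mathcal M)=1+s^2\lambda$, Lemma 6(b) yields
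$$\hat Q(\xi)=\lambda^2+\frac{(1-\lambda)^2}2\sum_{\theta\in\Xi\setminus\{0,-\xi\}}J(\xi,\theta).$$

The function $J$ is invariant under $\theta\mapsto-\xi-\theta$, so it suffices to bound it where $|\theta|\le|\xi+\theta|$. There $|\xi+\theta|\ge|\xi|/2$, and the mean value theorem for the radial function $\beta$ gives
$$|J(\xi,\theta)|\le\beta(\theta)|\beta(\xi)-\beta(\xi+\theta)|+\beta(\xi)\beta(\xi+\theta)\le C\,\frac{e^{-c|\xi|^2-c|\theta|^2}}{|\xi|^3|\theta|}.$$
Since $d\ge2$, it follows that $h^d|\hat Q(\xi)|\le Ce^{-c|\xi|^2}$. It also follows that $h^d\hat Q(\xi)-q(\xi)\to0$ uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$. The value $\hat Q(0)=\tilde O(h^{-d})$ is negligible. Now
$$\int Q(x,x)\,dx=\sum_{\xi\in\Xi}\hat Q(\xi),\qquad\iint Q^2=\sum_{\xi\in\Xi}\hat Q(\xi)^2,$$
and dominated convergence gives both constants.

Finally, let $|\xi|$ be large. The unit balls around $\theta=0$ and $\theta=-\xi$ contribute $O(|\xi|e^{-(|\xi|-1)^2})$ to $\int J\,d\theta$. Outside them, the two positive terms of $J$ contribute $O(e^{-|\xi|^2})$. The negative term contributes at most $-ce^{-|\xi|^2/2}$, as one sees from the unit ball around $\theta=-\xi/2$. Hence $q(\xi)<0$ for large $|\xi|$, and $\sigma_d>0$. ∎

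### A.3 A central limit theorem for U-statistics

**Lemma 10** (Jammalamadaka and Janson [13, Theorem 2.1]). *Let $X,X_1,X_2,\dots$ be i.i.d., and let $g_n$ be bounded symmetric measurable functions. Put $U_n=\binom n2^{-1}\sum_{i<j\le n}g_n(X_i,X_j)$ and $v_n^2=\operatorname{Var}U_n$. If $\|g_n\|_\infty=o(n^2v_n)$ and $\sup_x\mathbb E|g_n(x,X)|=o(nv_n)$, then $(U_n-\mathbb EU_n)/v_n\Rightarrow\mathcal N(0,1)$.*
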